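# Which simplified games are hard? A dichotomy for MAIDs with sufficient recall and stochastic actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multi-Agent Influence Diagram (MAID) can be simplified by inspecting its graph. We determine when the game that remains is tractable. Our result covers every fixed graph with sufficient recall, in the model where the options at a decision are lotteries over its values. If the simplified diagram has an acyclic relevance graph, backward induction finds a pure Nash equilibrium in polynomial time. We prove that in every other case, finding an approximate Nash equilibrium of the simplified game is PPAD-complete, and pure equilibria can fail to exist. The case that applies can be read off the graph in polynomial time.

## 1 INTRODUCTION

Computing a Nash equilibrium is PPAD-complete [Daskalakis et al. 2006, Chen et al. 2009]. Multi-agent influence diagrams [Koller and Milch 2003] offer a way around this obstacle, because their graphs show who observes what and who cares about what. Milch and Koller [2008] used the graph to delete observations that agents can ignore. Antos and Pfeffer [2008] combined this with the reasoning patterns of Pfeffer and Gal [2007] to delete decisions as well. They gave a family of games in which the savings are exponential, and left open how much simplification achieves in general.

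This paper asks which graphs are left with an easy game after simplification. We fix the graph and let the domains and tables grow. We assume that agents have *sufficient recall*, a standard weakening of perfect recall. We also allow *stochastic actions*: an option at a decision may be a lottery over that decision's values.

Under these assumptions there are exactly two cases. If no cycle of decisions in the simplified graph rely on one another, backward induction solves the game. If there is any such cycle, solving the simplified game is PPAD-complete. So, unless PPAD problems can be solved in polynomial time, backward induction already handles every simplified graph that any efficient algorithm can handle.

The tractable case is due in substance to Koller and Milch [2003] and Milch and Koller [2008]; see also Fox et al. [2023]. Our contribution is the converse. Earlier hardness results concern particular graphs, such as the graph of a normal-form game [Fox et al. 2023]. Jiang and Safari [2010] prove a dichotomy for a different problem, deciding whether a graphical game has a pure equilibrium. Their players move simultaneously and observe nothing.

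Observations cause two difficulties. First, one decision may affect another only through other agents, who must pass the information on in *every* equilibrium. The closest work here is by van Merwijk et al. [2022], who characterize value of information for a single agent with sufficient recall; Carey et al. [2024] partly extend it. We borrow their idea of a tree of auxiliary tasks that reward copying, along with the use of differences at colliders from Lee and Bareinboim [2020] and Everitt et al. [2021]. The existing tasks use exponentially long random strings, which in a game could also serve as correlation devices. Ours have polynomial size and are almost always silent. Second, the agents on the cycle may see the signals that a reduction sends between them. We control this through a structure lemma for shortest cycles. Its two exceptional cases correspond to the signaling and revealing-denying patterns.

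## 2 PRELIMINARIES

A *MAID graph* is a directed acyclic graph of chance, decision and utility nodes. Decision and utility nodes belong to agents, and utility nodes have no children. Edges into decisions are *observation edges*. We write $\mathbf{Pa}(D)$ for the parents of $D$ and $\mathbf{Fa}(D)=\mathbf{Pa}(D)\cup\{D\}$. The set $\mathbf U(D)$ consists of the utility nodes of $D$'s owner that are descendants of $D$.

**Definition 1.** *A* game *on a MAID graph specifies finite domains, a rational probability table for each chance node and a rational payoff table for each utility node. For each decision $D$ it also specifies a finite list of* options, *each a rational probability distribution over* $\mathrm{Dom}(D)$.

Other nodes depend on the value of $D$, and not on the option that produced it. Ordinary MAIDs are the case in which the options are the point masses. Conversely, our games become ordinary MAIDs if each decision is split into a choice and a chance node that executes it. All domains and tables are listed explicitly in the input.

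A *rule* for $D$ maps each configuration of its parents, called an *observation*, to a distribution over options. It is *pure* if it picks the option deterministically. A profile of rules is an *$\varepsilon$-Nash equilibrium* if no agent can raise the expected sum of his utility nodes by more than $\varepsilon$ by changing his rules. It is a *local $\varepsilon$-equilibrium* if this holds for changes to a single rule. The *advantage* of one option over another at an observation is the difference between the owner's conditional expected utilities.

We express d-connection through walks, which may repeat nodes [Shachter 1998]. Two nodes are d-connected given $Z$ exactly when they are joined by a walk whose colliders lie in $Z$ and whose other interior nodes do not.

**Definition 2.** *A* $D$-walk *is a walk that ends in $\mathbf U(D)$, has its colliders in $\mathbf{Pa}(D)$, and has its interior non-colliders outside $\mathbf{Fa}(D)$.*

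**Definition 3.** *A decision $D$* relies on *a decision $E\ne D$ if some $D$-walk begins with $\hat E\to E$, where $\hat E$ is a new parent of $E$ that is visited only once. The* relevance graph *has an arc $E\to D$ whenever $D$ relies on $E$. A MAID graph has* sufficient recall *if no cycle of its relevance graph consists of decisions of a single agent.*

These are the notions of [Koller and Milch 2003, Milch and Koller 2008]. We use the following consequence of d-separation, which is the soundness of Koller and Milch's criterion.

**Fact 1.** *If two profiles agree on the decisions that $D$ relies on, they give the same advantages at every observation of $D$ that has positive probability under both.*

A $D$-walk ending at $U$ has a simple shape. Let $O_1,\dots,O_k$ be its colliders, where the first node counts as $O_1$ if the first edge points into it. Put $O_{k+1}=U$. The walk begins with a directed path to $O_1$, its *stem*, which may be a single node. Then come $k$ *treks*. Trek $h$ consists of two directed paths of positive length, from a common *top* to $O_h$ and to $O_{h+1}$. For a walk from $\hat E$ we take the stem to start at $E$.

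## 3 SIMPLIFYING AND SOLVING MAIDs

Algorithm 1 is essentially the edge removal procedure of Milch and Koller [2008], on which the pruning phase of Antos and Pfeffer [2008] is based. It runs in time polynomial in the size of the graph.

---
**Algorithm 1** Simplification

**Input:** MAID graph $G$

1. $H\leftarrow G$ without its observation edges
2. **repeat**
3. &emsp; add to $H$ every observation edge $X\to D$ of $G$ for which $H$ contains a $D$-walk from $X$, reading $\mathbf{Pa}(D)$ in $G$ and $\mathbf U(D)$ in $H$
4. **until** no edge is added
5. **return** $G^*\leftarrow H$

---

The *rank* of an edge is the round in which it is added. We call $G$ *simplified* if $G^*=G$. A game on $G$ gives a *simplified game* on $G^*$ with the same tables. A decision with $\mathbf U(D)=\emptyset$ in $G^*$ is unmotivated in the sense of Antos and Pfeffer. It keeps no observations and relies on nothing.

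**Theorem 1.** *Fix a MAID graph $G$ with sufficient recall, and consider games with stochastic actions as in Definition 1.*

*(a) Every Nash equilibrium of a simplified game is a Nash equilibrium of the original game.*

*(b) If the relevance graph of $G^*$ is acyclic, then every game on $G$ has a pure Nash equilibrium that ignores the removed observations. One can be found in polynomial time.*

*(c) Otherwise, finding an $\varepsilon$-Nash equilibrium of a game on $G^*$ is PPAD-complete, even with payoffs in $[0,1]$ and inverse polynomial $\varepsilon$. Moreover, some game on $G^*$ has no pure Nash equilibrium.*

We prove (a), (b) and membership in PPAD here. Sections 4 and 5 prove the rest of (c).

### 3.1 Proof of the upper bounds

**Lemma 1.** *The $D$-walks in $G^*$ are the same whether $\mathbf{Pa}(D)$ is read in $G$ or in $G^*$, and none of them meets a removed parent of $D$.*

*Proof.* Under the first reading, the part of a $D$-walk from any collider onward is a $D$-walk, so every collider is a kept parent. Under the second reading, suppose that a $D$-walk meets a removed parent. Its part from the last such visit is a $D$-walk under the first reading, so that parent would have been kept. □

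Three things follow. The graph $G^*$ is simplified. Reliance in $G^*$ implies reliance in $G$, so $G^*$ has sufficient recall. Finally, in $G^*$ the removed parents of $D$ are d-separated from $\mathbf U(D)$ by $D$ and its kept parents. Hence, if all rules ignore the removed observations, so do all advantages.

**Lemma 2.** *List an agent's decisions $E_1,\dots,E_m$ so that none relies on an earlier one. Let $\sigma^j$ be obtained from a profile $\sigma$ by using fully mixed rules at $E_1,\dots,E_{j-1}$. Suppose that under each $\sigma^j$ the rule at $E_j$ is within $\gamma$ of optimal at every observation of positive probability. Then the agent can gain at most $m\gamma$ by deviating from $\sigma$.*

*Proof.* Start from any deviation and restore the rules of $\sigma$ in the order $E_m,\dots,E_1$. When $E_j$ is restored, each observation of positive probability also has positive probability under $\sigma^j$. By Fact 1 the advantages there are the same. So each step loses at most $\gamma$. □

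*Proof of (a).* Fix the other agents' rules in the simplified game. Choose rules for $E_m,\dots,E_1$ in turn, each optimal when the earlier decisions are played uniformly. These rules can ignore the removed observations. By Lemma 2 they form a best response in the original game. So best responses have the same value in both games. □

*Proof of (b).* Process the decisions in a topological order of the relevance graph of $G^*$. At $D$, give the decisions it relies on their computed rules, and let all others be uniform. Choose a best option at each observation of positive probability. Let $\sigma$ be the result, and let $D=E_j$ in its owner's list for $G$. The profile used at $D$ agrees with $\sigma^j$ on the decisions that $D$ relies on in $G^*$, and is fully mixed elsewhere. By Fact 1 and Lemma 1, the hypothesis of Lemma 2 holds with $\gamma=0$. Since $G$ is fixed, each expectation is a sum of polynomially many terms. □

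*Proof of membership in PPAD.* Restrict every option to have probability at least $\zeta>0$. At each observation of positive probability, add the vector of conditional expected utilities to the current distribution, and project back onto the restricted simplex. This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that it moves by at most a given amount is therefore in PPAD [Etessami and Yannakakis 2010]. Take this amount and $\zeta$ exponentially small. Then each rule is within $\varepsilon/d$ of optimal at each such observation, where $d$ is the number of decisions. Apply Lemma 2 with $\sigma^j=\sigma$. □

## 4 MAKING AGENTS RELAY INFORMATION

From now on $G$ is fixed and simplified. In an *extended game*, the value of a decision is drawn from a table that depends on the chosen option *and on the values of its parents*. Information then passes through a decision whether its owner wants it to or not. We show that incentives can reproduce this.

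**Theorem 2.** *Let $\Gamma$ be an extended game on a fixed simplified graph $G$, with each agent's total payoff in $[-R,R]$, where $R\ge1$. Let $0<\varepsilon<1$. In time polynomial in $|\Gamma|$, $R$ and $1/\varepsilon$ one can construct a game $M$ on $G$ with stochastic actions, and a number $\varepsilon'>0$, such that every $\varepsilon'$-Nash equilibrium of $M$ yields in polynomial time a local $\varepsilon$-equilibrium of $\Gamma$. Pure profiles yield pure profiles. The payoffs of $M$ and $1/\varepsilon'$ are polynomially bounded.*

### 4.1 The construction

The value of each node of $M$ is a tuple of *registers*, and each option is a tuple of *components*. Tables may use independent hidden coins; a utility table averages over its coins. To *send* a value along a directed path is to store it at every node but the last, which receives it.

A decision never uses a component directly. It uses a *reading*, which equals the component with probability $1-\eta$ and is uniform otherwise. The noise rate $\eta$ depends on the component.

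At *level 0*, each node stores its value in $\Gamma$ and the utilities are those of $\Gamma$. Each decision has a component for its option in $\Gamma$, read with noise $\eta_0=\varepsilon/(8Rd)$.

The value of a decision in $M$ can depend only on its option. So whenever a decision $D$ must receive a register $m$ from a parent $X$, we create a *relay*. The relay adds a component $a$ to the options of $D$, and $D$ uses its reading $\hat a$ in place of $m$. A reading that encodes no value is decoded arbitrarily. Level 0 creates one relay for each observation edge.

For the edge $X\to D$, fix a $D$-walk from $X$, with colliders $O_1,\dots,O_k$ and endpoint $U$. Fix also a directed *control path* from $D$ to $U$. By Algorithm 1, both can be chosen to use only observation edges of lower rank. The relay has an integer parameter $K$, and we set

$$\rho=K^{-5},\qquad \kappa=\rho^2(\rho/K)^k,\qquad S=2K^3/\kappa,\qquad \eta=\rho/S .$$

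We encode $m$ in $\mathbb Z_K\setminus\{0\}$ and let $a$ range over $\mathbb Z_K$. The relay adds the following to the game.

1. The second node of the stem, or $X$ if the stem is a single node, receives $m$. It opens a gate with probability $\rho$, and sets $\tilde m=m$ if the gate is open and $\tilde m=0$ otherwise. It sends $\tilde m$ to the end of the stem.
2. The top of trek $h$ draws $F_h$, which is $0$ with probability $1-\rho$ and uniform in $\mathbb Z_K$ otherwise. It sends $F_h$ to both ends of the trek.
3. If $k\ge1$, node $O_1$ stores $z_1=0$ when $\tilde m\notin\{0,F_1\}$, and $z_1=F_1$ otherwise. For $2\le h\le k$, node $O_h$ stores $z_h=F_h-F_{h-1}$.
4. Node $D$ opens a second gate with probability $\rho$. Along the control path it sends $\hat a$ if the gate is open, and a blank otherwise.
5. If $U$ receives $\hat a$, it charges a penalty $S$ in two cases: when $k=0$ and $\tilde m\notin\{0,\hat a\}$, and when $k\ge1$ and $F_k=\hat a$.

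Of these registers, $D$ observes only $z_1,\dots,z_k$. The relay is *idle* if both gates are closed and all $F_h$ are zero. Its registers then have their *default* values, zero or blank, provided that everything is sent correctly.

Sending these values across observation edges creates further relays, of lower rank. So the process ends, with a number $J$ of relays that depends only on $G$. Give the relays *levels* $1,\dots,J$, placing each after the relay that created it.

Choose $K_1$ larger than $100R/\varepsilon$, all domain sizes of $\Gamma$, all the numbers $2k+9$, and the product over decisions of (number of options)$/\eta_0$. Put

$$K_{j+1}=K_j^2/\eta_j=S_jK_j^7,\qquad \varepsilon'=K_{J+1}^{-5}.$$

All these numbers are polynomially bounded. By induction, $K_j$ exceeds the size of every register below level $j$. It also bounds the range of any agent's payoff from those levels, and the product of (number of values)$/\eta$ over their readings.

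### 4.2 Proof of correctness

Fix an $\varepsilon'$-Nash equilibrium $\sigma$ of $M$. Write each rule as a function of the observation and an independent random seed. An outcome consists of all coins, seeds and readings; let $P$ be its law. All registers and payoffs are functions of the coins and readings.

The rules enter $P$ only through one factor for each reading. For a reading with $q$ values, this factor lies between $\eta/q$ and $1$. So changing how that reading is generated changes $P$ by a factor of at most $q/\eta$ at each outcome.

Let $\mathrm{Err}_j$ be the event that relay $j$ is not idle or has $\hat a\ne m$. Let $\mathrm{Pen}_j$ be the event that its penalty is charged.

**Lemma 3.** *For every $j$, both $P(\mathrm{Err}_j)$ and $S_jP(\mathrm{Pen}_j)$ are at most $K_j^{-3}$.*

*Proof.* We use downward induction and omit the subscript $j$. Let $N=\bigcup_{i>j}\mathrm{Err}_i$, so that $P(N)\le2K_{j+1}^{-3}\le\rho/S$. Outside $N$, the values of relay $j$ are sent correctly, and the registers of higher levels have their defaults.

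Define the *ideal observation* of $D$ as follows. Compute the registers below level $j$ from the coins and readings below level $j$, as though every relay of level at least $j$ delivered its register correctly. Give all other registers their defaults. Let $m^\circ$ be the value of $m$ in the ideal observation. Let $a^\circ$ be the component that $D$ would choose there with its seed, and let $L$ be the event $a^\circ\ne m^\circ$. The reading of relay $j$ cannot affect the parents of $D$. Therefore, outside $N$, the actual observation is the ideal one whenever all $z_h$ vanish.

*A wrong report is penalized.* Let $T$ be the event that both gates are open and every $F_h$ equals $a^\circ$. On $(L\cap T)\setminus N$ all $z_h$ vanish. So $D$ chooses $a^\circ$, and the penalty is charged unless $\hat a\neq a$.

Let $P^\circ$ be the law in which the readings below level $j$ are drawn uniformly and independently. It is within a factor $K$ of $P$. Under $P^\circ$, the coins of relay $j$ are independent of $(a^\circ,m^\circ)$, so $P^\circ(L\cap T)\ge\kappa P^\circ(L)$. Hence

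$$S\,P(\mathrm{Pen})\ \ge\ S\big(\kappa K^{-2}P(L)-P(N)-\eta\big)\ \ge\ 2K\,P(L)-2\rho. \tag{1}$$

*A safe report is available.* Put $a^*=y+z_2+\dots+z_k$, where $y=m$ if $k=0$ or $z_1=0$, and $y=0$ otherwise. This is a function of the observation of $D$. If $k\geq1$, then outside $N$ step 3 gives $y\ne F_1$, and so $a^*\ne F_k$. If $k=0$, then outside $N$ we have $\tilde m\in\{0,a^*\}$. In both cases the reading $a^*$ is not penalized outside $N$. If the relay is idle and neither $N$ nor $L$ occurs, then $a=a^*=m$. Thus

$$P(a\ne a^*)\le P(L)+(k+3)\rho,\qquad P(\mathrm{Err})\le P(L)+(k+4)\rho. \tag{2}$$

Let the owner of $D$ deviate by choosing an option as before and then replacing $a$ with $a^*$. The new law $P'$ satisfies $P'\le K_{j+1}P$, and it agrees with $P$ on outcomes with $a=a^*$. We bound his losses level by level.

- Below level $j$ he loses at most $K\,P(a\ne a^*)$.
- At level $j$ his expected penalty becomes at most $S(\eta+P'(N))\le2\rho$.
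- Above level $j$ his expected penalties become at most $2K_{j+1}^{-2}\le\rho$, by induction.

The deviation gains at most $\varepsilon'\le\rho$, so

$$S\,P(\mathrm{Pen})\ \le\ K\,P(a\neq a^*)+4\rho\ \le\ K\,P(L)+K(k+4)\rho. \tag{3}$$

Inequalities (1) and (3) give $P(L)\le(k+5)\rho$. By (2) and (3), both quantities in the lemma are at most $K(2k+9)\rho\le K^{-3}$. □

*Proof of Theorem 2.* For an observation $o$ of $D$ in $\Gamma$, let $\tau_D(o)$ be the distribution of the level 0 component chosen by $\sigma_D$ when it sees $o$ and all other registers have their defaults. If no $\mathrm{Err}_j$ occurs and the level 0 readings are correct, then level 0 runs exactly as $\Gamma$ does under $\tau$.

Any change to $\tau_D$ can be imitated in $M$ by replacing only the level 0 component at $D$. This multiplies probabilities by at most $K_1$. So, both before and after the change, the runs of $M$ and $\Gamma$ differ with probability at most $2K_1^{-2}+d\eta_0$, and expected penalties are at most $2K_1^{-2}$. The gain in $\Gamma$ is therefore at most

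$$\varepsilon'+2K_1^{-2}+4R\,(2K_1^{-2}+d\eta_0)\le\varepsilon.\qquad\square$$

## 5 EVERY REMAINING CYCLE IS HARD

Let $G$ be simplified and have sufficient recall. Let $D_1,\dots,D_\ell$ be a shortest cycle of its relevance graph, where $D_i$ relies on $D_{i-1}$ and indices are taken modulo $\ell$. A shortest cycle has no chords, so $D_i$ relies on no other cycle decision.

For each $i$ fix a $D_i$-walk from $\hat D_{i-1}$, called the *link* into $D_i$. Let $U_i$ be its endpoint, and fix a directed control path from $D_i$ to $U_i$. A link is *direct* if it has no collider.

### 5.1 The shape of a shortest cycle

**Lemma 4.** *If two cycle decisions $A\ne B$ have the same owner, then $\mathbf U(A)\cap\mathbf U(B)=\emptyset$.*

*Proof.* We begin with an observation about any two decisions $A,B$ of one agent. Suppose that they share a node $U\in\mathbf U(A)\cap\mathbf U(B)$ and that $B$ does not rely on $A$. A directed path from $A$ to $U$ must then meet $\mathbf{Fa}(B)$, so $B$ is a descendant of $A$. A directed path from $B$ to $U$ therefore avoids $\mathbf{Fa}(A)$, so $A$ relies on $B$.

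Now suppose that the lemma fails. By the observation we may assume that $A$ relies on $B$. By sufficient recall $B$ does not rely on $A$. So $B$ is a descendant of $A$, and the predecessor $E$ of $B$ on the cycle is not $A$. Let $W$ be the link into $B$. We show that $A$ relies on $E$, which gives a chord.

Take a directed path from $A$ to $B$, and let $\pi$ be its part up to the first parent of $B$. Suppose that a non-collider $Z$ of $W$ lies in $\mathbf{Fa}(A)$. Start at $\hat A$, go down $\pi$ and back, step to $Z$ if $Z\ne A$, and continue along $W$. This is a $B$-walk, contradicting the fact that $B$ does not rely on $A$. So no non-collider of $W$ lies in $\mathbf{Fa}(A)$. Nor is $A$ a collider of $W$, since the next node would be such a non-collider.

If all colliders of $W$ are parents of $A$, then $W$ is an $A$-walk, because $\mathbf U(B)\subseteq\mathbf U(A)$. Otherwise, leave $W$ at its first collider outside $\mathbf{Pa}(A)$, step to $B$, and follow a directed path to $\mathbf U(B)$. This too is an $A$-walk. In both cases $A$ relies on $E$. □

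**Lemma 5.** *If the link into $D_2$ is not direct, then each of $D_2,\dots,D_\ell$ has a parent on its stem, and every other link is direct.*

*Proof.* The stem ends at a parent of $D_2$. Suppose that $D_i$ has a parent $Y$ on the stem, where $2\le i<\ell$, and that $D_{i+1}$ has none. Then the stem avoids $\mathbf{Fa}(D_{i+1})$. Follow it from $\hat D_1$ to $Y$, step to $D_i$, and continue along the link into $D_{i+1}$. This shows that $D_{i+1}$ relies on $D_1$, which is a chord.

So all other cycle decisions are descendants of $D_1$. If the link out of some $D_i\ne D_1$ were not direct, the same argument would make $D_1$ a descendant of $D_i$, which is impossible. □

We can thus number the cycle so that no cycle decision is a proper ancestor of $D_1$, and only the link into $D_2$ may have colliders. There are three cases.

- **Direct case.** The link into $D_2$ is direct.
- **Revealing case.** It has colliders, and none of its non-colliders is a parent of $D_1$.
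- **Signaling case.** It has colliders, and some non-collider is a parent of $D_1$. Let $Z$ be the last such occurrence. We reroute the link so that it goes down its stem, returns to $D_1$, steps to $Z$ and continues as before. Now $D_1$ has a parent in the interior of the first trek, and in the interior of no other trek.

### 5.2 The construction

We reduce from the following problem. Given $C\in[2,3]^{n\times n}$ with $n\ge4$, and $\delta=n^{-2}$, find a probability vector $p$ with

$$p^{\top}Cp\ \le\ \min_g\,(Cp)_g+9\delta. \tag{4}$$

This is PPAD-hard by the usual symmetrization. Chen et al. [2009] prove that finding a $1/m$-Nash equilibrium of an $m\times m$ game $(A,B)$ with payoffs in $[0,1]$ is PPAD-hard. Shift the payoffs to $[1,2]$ and put $C=3-\frac12\left(\begin{smallmatrix}0&A\\B^\top&0\end{smallmatrix}\right)$ entrywise. For large $n$, each half of a solution $p$ has mass at least $1/4$, and the normalized halves form an $O(\delta)$-Nash equilibrium.

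We build an extended game $\Gamma$. Each $D_i$ chooses an option $a_i\in\{0,1,\dots,n\}$. All other decisions have a single option, and all utilities except the $U_i$ are zero. For $g\in[n]=\{1,\dots,n\}$ define

$$\mathrm{test}(g,a)=1-C_{ga},\qquad \mathrm{copy}(g,a)=\mathrm I[g=a]-\tfrac1{2n},$$

with $C_{g0}=0$. Roughly, $D_2$ tests the strategy of $D_1$ against $C$. The other decisions copy the result around the cycle, as in an imitation game [McLennan and Tourky 2010].

**Signals.** Let $\theta_i=\theta^{2i-1}$ and $\rho_i=\theta^{2i}$ for $1\le i\le\ell$, where $\theta$ is chosen below. Node $D_i$ draws $\bar s_i$ uniformly from $\{0,\dots,n\}$ and tosses two coins.

- Its *control coin* fires with probability $\theta_i$. It sends $s_i$ along its control path, where $s_i=a_i$ if this coin fires and $s_i=\bar s_i$ otherwise.
- Its *source coin* fires with probability $\rho_i$. It sends $r_i$ along the stem of the link into $D_{i+1}$, where $r_i=a_i$ if this coin fires and $r_i$ is blank otherwise.

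**Indices.** Some cycle decisions observe an *index* $t$, uniform in $[n]$, which is sent along their control path. They will in effect choose between $t$ and $0$. The decision $D_1$ has no index.

In the direct case, treat $i=2,\dots,\ell$ in turn. If no cycle decision is a proper ancestor of $D_i$, it has no index. Otherwise, if $D_{i-1}$ has an index that is stored at a parent of $D_i$, then $D_i$ uses the same index. Failing that, a new index is drawn at a parent of $D_i$ that is a cycle decision or a descendant of one. Cycle decisions without an index then observe no registers at all.

In the other two cases, one index is drawn at $D_1$ and stored at every node of the stem of the link into $D_2$. All of $D_2,\dots,D_\ell$ use it, as Lemma 5 permits.

In every case, *if $D_i$ observes the index of $D_{i-1}$, then that is also its own index.*

**Payoffs on direct links.** Let $v_2=\mathrm{test}$, and $v_i=\mathrm{copy}$ for $i\ne2$. Put $w_i(0,a)=0$. For $g\in[n]$ put $w_i(g,a)=-1$ if $D_i$ has an index different from $g$, and $w_i(g,a)=v_i(g,a)$ otherwise. If the link into $D_i$ is direct, $U_i$ pays $w_i(s_i,r_{i-1})/\rho_{i-1}$, or zero when $r_{i-1}$ is blank.

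**The link with colliders.** Suppose that the link into $D_2$ has colliders $O_1,\dots,O_k$. The top of trek $h$ draws $F_h$ uniformly from $\mathbb Z_3$ and sends it to both ends. For $2\le h\le k$, node $O_h$ stores the difference $F_h-F_{h-1}$. A difference is *public* if it is stored at a parent of $D_1$.

Node $D_1$ draws a *class* $c$. It is $0$ in the revealing case and uniform in $\{0,1\}$ in the signaling case. The class and the public differences are stored at every node of the stem. Put $v^0=\mathrm{test}$ and $v^1=\mathrm{copy}$. In the signaling case we make one change to the signals: $s_1=\bar s_1$ whenever $F_1\ne1-c$.

Node $O_1$ stores an *alarm* bit. It is off when $r_1$ is blank. Otherwise it is on with probability

$$\tfrac13\big(1-v^c(t,r_1)\big)\ \text{ if }F_1=c,\qquad \tfrac13\ \text{ if }F_1=2,\qquad 0\ \text{ otherwise.}$$

Node $D_2$ sends $c$ and all the differences along its control path, so $U_2$ can recover $F_1$ from $F_k$. The node $U_2$ pays $0$ if $s_2=0$, pays $\mathrm I[F_1=c]-\mathrm I[F_1=2]$ if $s_2=t$, and pays $-1$ otherwise.

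**Parameters.** Let $\omega$ list all the $\bar s_i$, the indices, the class and the $F_h$. It is uniform on a set $\Omega$ of polynomial size. Put $\theta=\delta/(\beta|\Omega|)$, where $\beta$ is a large constant depending on $G$, and put $\varepsilon=\theta^{2\ell+5}$. The size of $\Gamma$, its payoffs and $1/\varepsilon$ are polynomially bounded.

### 5.3 Proof of correctness

Fix a local $\varepsilon$-equilibrium of $\Gamma$. The *quiet observation* $o_i(\omega)$ is what $D_i$ sees when no coin fires. Every cycle decision sees the public differences, and we consider only observations in which they are zero.

In the signaling case $D_1$ then sees only $F_1$; let $x^f$ be its distribution over options when $F_1=f$. In the other cases it sees nothing further, and we call its distribution $x^0$. In the direct case we put $c=0$ and $v^0=\mathrm{test}$. Write

$$\bar v^c_g=\sum_a x^c_a\,v^c(g,a).$$

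**Lemma 6.** *At a quiet observation $o$ of $D_i$, the advantage of $g\in[n]$ over $0$ is $\lambda(\mu+e)$, where $\lambda\ge\theta^{2\ell+2}$, $|e|\le\delta/2$, and $\mu$ is given by the first of the following that applies.*

1. *If $D_i$ has an index different from $g$, then $\mu=-1$.*
2. *If $i=2$, then $\mu=\bar v_g^c$.*
3. *Otherwise $\mu=q-1/(2n)$, where $q$ is the average probability of option $g$ at $o_{i-1}(\omega)$. The average is over those $\omega$ with $o_i(\omega)=o$ and $\bar s_i=g$. When $i=1$ in the signaling case, we also require $c=1-F_1$.*

*Proof.* By Lemma 4, $U_i$ is the only nonzero utility of its owner that $D_i$ can affect.

Suppose first that the link into $D_i$ is direct. Condition on the option and the two coins of $D_i$, and on the source coin of $D_{i-1}$. The remaining coins fire with total probability at most $2\ell\theta$. When none fires, $D_i$ sees $o_i(\omega)$, because $r_{i-1}$ is not stored at any of its parents. Also, $o_i(\omega)=o$ has probability at least $1/|\Omega|$. So, given $o$, the source coin of $D_{i-1}$ fires with probability $\rho_{i-1}(1+O(\theta|\Omega|))$. This cancels the scaling of $U_i$. In particular, the conditional expectation of $|U_i|$ is $O(1)$ for any option and coins of $D_i$.

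The event that the source coin of $D_i$ fires therefore contributes $O(\rho_i)=O(\theta\theta_i)$ to the advantage. Outside this event, the option matters only when it is copied into $s_i$. That has probability $\lambda=\theta_i$, or $\lambda=\theta_1/2$ for $D_1$ in the signaling case. Option $0$ then earns zero. Under option $g$, given $o$ and given that the source coin of $D_{i-1}$ fires, the remaining coins are silent with probability $1-O(\theta|\Omega|)$. When they are, $D_{i-1}$ sees its quiet observation with $\bar s_i$ replaced by $g$. So option $g$ earns $\mu+O(\theta|\Omega|)$. For large $\beta$ the total error is at most $\delta/2$.

Now let $i=2$ and let the link have colliders. An option $g\ne t$ has advantage $-\theta_2$. Option $t$ has advantage

$$\theta_2\,\big[P(F_1=c,\,o)-P(F_1=2,\,o)\big]\,/\,P(o).$$

At a cost of $O(\theta^3)$ in the bracket, assume that no coin of $D_2,\dots,D_\ell$ fires. The decision $D_2$ sees neither $r_1$ nor any $F_h$, and the differences are jointly independent of $F_1$. So it can learn about $F_1$ only from $s_1$ and the alarm.

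The law of $s_1$ is the same for $F_1=c$ and $F_1=2$. In the signaling case this is because $s_1=\bar s_1$ for both. In the revealing case it is because $D_1$ does not see $F_1$. So each of these two values of $F_1$, together with the part of $o$ other than the alarm, has the same probability $b\ge1/(2|\Omega|)$. Given the first of these events, $a_1$ has law $x^c$ up to $O(n\theta)$ in total variation. The alarm is off in $o$, so the bracket equals

$$b\Big[1-\tfrac{\rho_1}{3}\big(1-\bar v^c_t+O(n\theta)\big)\Big]-b\Big[1-\tfrac{\rho_1}3\Big]+O(\theta^3)=\tfrac{b\theta^2}{3}\big(\bar v_t^c+O(\theta|\Omega|)\big).$$

This proves the claim, with $\lambda\ge b\theta^5/3\ge\theta^6$. □

Each quiet observation has probability at least $\theta$. So an option that is worse than another by at least $\theta^{2\ell+3}$ there is played with probability at most $\theta$. By Lemma 6, this applies to option $g$ if $\mu\le-\delta$, and to option $0$ if $\mu\ge\delta$ for some $g$.

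**Lemma 7.** *Fix a class $c$. Let $x^+=x^{1-c}$ in the signaling case, and $x^+=x^0$ otherwise.*

*(i) If $\bar v^c_g\le-\delta$, then $x^+_g\le\theta$.*

*(ii) If $\bar v^c_g\ge\delta$ for some $g$, then $x^+_0\le\theta$.*

*Proof.* For $D_2,\dots,D_\ell$ we consider only quiet observations of class $c$.

(i) The decision $D_2$ plays $g$ with probability at most $\theta$ at every such observation. If $D_{i-1}$ has this property, then $\mu\le\theta-1/(2n)\le-\delta$ at $D_i$, so $D_i$ has it too. The last step around the cycle gives $x^+_g\le\theta$.

(ii) Say that a decision with an index *asserts* $g$ if it plays $g$ with probability at least $3/4$ at every observation with index $g$. A decision without an index asserts $g$ if it plays $g$ with probability at least $3/(4n)$.

Suppose that $\mu\ge\delta$ for $g$ at every observation of $D_i$ whose index, if there is one, equals $g$. If $D_i$ has an index, it asserts $g$, since each other option has probability at most $\theta$ there. If it has none, it plays $0$ with probability at most $\theta$, and so it asserts some $g'\in[n]$. By hypothesis this applies to $D_2$.

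Now let $D_{i-1}$ assert $g$, and consider an observation of $D_i$ whose index, if any, equals $g$. If $D_{i-1}$ has an index, then either it is the index of $D_i$, or it is unobserved and uniform. In all cases $q\ge3/(4n)$, so $\mu\ge1/(4n)\ge\delta$. Assertion therefore passes from $D_2$ to $D_\ell$, and the last step gives $x_0^+\le\theta$. □

*Proof of Theorem 1(c).* Apply Sections 4 and 5 to $G^*$. Let $x=(x^0_1,\dots,x^0_n)$, and let $|x|$ be the sum of its entries. Then $\bar v^0_g=1-(Cx)_g$. We claim that

$$(Cx)_g\ge1+\delta\ \Rightarrow\ x_g\le\theta,\qquad\quad \min_g(Cx)_g\le1-\delta\ \Rightarrow\ |x|\ge1-\theta. \tag{5}$$

In the direct and revealing cases this is Lemma 7. In the signaling case, Lemma 7 for class $0$ gives these conclusions for $x^1$. We then apply it for class $1$, where $\bar v^1_g=x^1_g-1/(2n)$. If $x^1_g\le\theta$, then $\bar v^1_g\le-\delta$. If $x^1_0\le\theta$, then $\bar v^1_g\ge\delta$ for some $g$. So the conclusions pass to $x^0$.

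The premise of the second implication cannot hold, because $|x|\ge1-\theta$ gives $(Cx)_g\ge2(1-\theta)$ for all $g$. Hence $(Cx)_g>1-\delta$ for all $g$, and $|x|\ge1/4$. For $p=x/|x|$, the first implication gives

$$p^\top Cp-\min_g(Cp)_g\ \le\ \frac{2\delta}{|x|}+\frac{3n\theta}{|x|^2}\ \le\ 9\delta .$$

So $p$ solves (4). By Theorem 2, finding an $\varepsilon'$-Nash equilibrium of a game $M$ on $G^*$ is PPAD-hard. Rescaling the payoffs to $[0,1]$ keeps $\varepsilon'$ inverse polynomial.

Finally, $x^0$ is not pure. Option $0$ would give $|x|=0$, and any other option would violate the first implication in (5). So $M$ has no pure Nash equilibrium. □

## 6 EXAMPLES

Consider the card game of Antos and Pfeffer [2008]. The card $J$ is seen by $A$ and $C$, whose choices are seen by $B$. The utilities are $U_A(B)$, $U_B(J,B)$ and $U_C(B,C)$. Algorithm 1 adds no observation edge, and the only remaining reliance is that of $C$ on $B$. The game is tractable for all tables, in agreement with their analysis.

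The table below applies Theorem 1, with stochastic actions, to small diagrams that display the strategic reasoning patterns. The decisions $A$ and $B$ belong to different agents, and $T$ and $O$ are chance nodes.

| Situation | Edges | Utilities | Simplified game |
|---|---|---|---|
| Manipulation | $A\to B$ | $U_A(B),\ U_B(A,B)$ | polynomial |
| Manipulation seen through noise | $A\to O\to B$ | $U_A(B),\ U_B(A,B)$ | PPAD-complete |
| Costless signaling | $T\to A\to B$ | $U_A(T,B),\ U_B(T,B)$ | polynomial |
| Costly signaling | $T\to A\to B$ | $U_A(T,A,B),\ U_B(T,B)$ | PPAD-complete |
| Revealing-denying | $A\to O\leftarrow T,\ O\to B$ | $U_A(B),\ U_B(T,B)$ | PPAD-complete |

In the first row $B$ does not rely on $A$. In the third, the two decisions rely on each other in $G$, but simplification removes both observations and leaves a babbling equilibrium. In the other three rows nothing is removed and the reliance is mutual, so the hardness applies to the original diagrams.

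## 7 DISCUSSION

The lower bound needs stochastic actions. Take the second row of the table and allow only point-mass options. Then $A$ can fix any action and $B$ can play a best reply to it whatever she observes. This is always a pure equilibrium, for the reason noted by Bagwell [1995]. The upper bounds hold for ordinary MAIDs, but some further graphs are tractable there.

The lower bound also concerns the simplified game. It applies to the original game when nothing is removed, or when the equilibrium must ignore the removed observations. It does not exclude that an agent who breaks ties using an irrelevant observation makes some other equilibrium easier to find.

Finally, Theorem 1 is a worst-case statement about a fixed graph. The degree of the reduction grows quickly with the number of relays. Particular payoffs, such as those of two-player zero-sum games, can still make a hard graph easy.

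## 8 CONCLUSION & FUTURE WORK

For MAIDs with sufficient recall and stochastic actions, the complexity of the simplified game is decided by one property of its graph. Either its relevance graph is acyclic and backward induction solves it, or finding an approximate equilibrium is PPAD-complete. The proof also shows that agents can be induced to carry arbitrary information across all the surviving observation edges at once, with arbitrarily small error and in every equilibrium.

Two classifications remain open. One is for decisions that are executed exactly. The other is for equilibria that may use removed observations, which would tell us whether simplifying a game can ever make it harder to solve.
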